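# The Computational Cost of Learning in Relative Regret Portfolio Choice

Claude

*Autonomous unpublished manuscript*

Lim, Shanthikumar, and Vahn (2012) reduce portfolio choice under relative regret to a Bayesian problem whose prior solves a dual problem. They ask whether this dual, or an approximation of it, can be solved efficiently. Under standard complexity assumptions, we give a negative answer for polyhedral uncertainty sets with uncertain covariances, whenever their exponents $\gamma<0$ and $\eta<1$ satisfy $\gamma+2\eta<1$. For the remaining exponents, it is optimal on such sets to ignore the data. For mixtures of finitely many scenarios, the problem is a convex program without data and is NP-hard with one observation. Bypassing the dual does not remove the difficulty. There are polyhedral sets with $n$ assets on which the optimal investor nearly matches every benchmark after a constant number of observations. Under the randomized exponential time hypothesis, a polynomial-time investor needs order $n$ observations to guarantee appreciably more than cash, and this order suffices. This separation holds for the first-order approximate objective, and for the exact objective with a polynomially short period. Under the gap version of the hypothesis, an arbitrarily large constant-factor separation holds for a fixed period and well-conditioned covariances.

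*Key words:* relative regret; portfolio selection; learning; least favorable prior; computational complexity; sample complexity

## 1. Introduction

Suppose that an investor holds a short record of normally distributed returns and knows only that their parameters lie in a given compact set. She will be compared with a benchmark investor who knows the parameters, and she wants the comparison to be acceptable in every model. Lim et al. (2012), henceforth LSV, show that she should act as a Bayesian whose prior minimizes a dual function. They simplify this function by a first-order expansion in the length of the period, minimize it numerically for three models, and leave efficient solution as an open question. We ask how much of the performance promised by their theory can be obtained in polynomial time.

In this paper, we show that essentially all of it can be out of reach. Our lower bounds hold when the exponent $\gamma<0$ of the comparison function and the exponent $\eta<1$ of the benchmark's utility satisfy $\gamma+2\eta<1$. This condition cannot be weakened for convex uncertainty sets.

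We begin with the dual problem. When the uncertainty set is the convex hull of listed scenarios, a single observation turns a convex program into an NP-hard problem. When the covariances of one asset with the others lie in intervals, it is NP-hard to tell whether the investor can nearly match every benchmark or can barely improve on cash. The latter result holds for well-conditioned markets and for sample sizes up to a constant fraction of the number of assets $n$.

A good portfolio rule need not compute the dual value, so our main result concerns arbitrary polynomial-time rules. We construct markets in which a constant number of observations lets the optimal investor nearly match every benchmark. Unless $\mathrm{NP}=\mathrm{RP}$, no constant number lets a polynomial-time investor guarantee appreciably more than cash. Under the randomized exponential time hypothesis, she needs order $n/\log n$ observations for intervals and order $n$ for polytopes. A plug-in rule succeeds with order $n$, so the last bound is tight. These statements are for the approximate objective of LSV, or the exact objective with a polynomially short period, and the markets have polynomial condition number. A weaker separation, under a stronger hypothesis, holds for a fixed period and bounded condition number.

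Hardness of regret problems without learning is well documented (Averbakh and Lebedev 2005, Fiechtner and Blanchet 2025). For mean-variance portfolios, Hauser et al. (2013) show that convex hulls of scenarios are a tractable case, and our first result shows that learning destroys this tractability. Aradillas Fernández et al. (2025) and Montiel Olea and Zubova (2026) give mirror descent algorithms for statistical games in which one player's strategy set is finite or has been discretized. Neykov (2025) estimates a normal mean efficiently and near-optimally over certain convex bodies, and gives a lower bound for another body under the low-degree conjecture. For sparse regression, Zhang et al. (2014) use a worst-case assumption but restrict the estimator's output, whereas Buhai et al. (2024) remove the restriction under an average-case assumption. Our assumptions are worst-case and our portfolios are unrestricted.

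The closest work is Blanc et al. (2025). They obtain a constant-versus-linear separation of sample sizes from the exponential time hypothesis, for a Boolean concept class defined through satisfying assignments. We borrow their idea that a reduction can afford to guess a small sample. Their class can be defined to contain only the intended solutions. Our uncertainty sets are explicit and convex, so the optimal investor must also handle every fractional model, under an objective that penalizes rare errors exponentially.

The paper is organized as follows. We state the model and two tractable cases in §2, treat the dual problem in §3, and treat portfolio rules in §4. An example is given in §5. Three proofs are deferred to the appendix.

## 2. Model

### 2.1. Market, Benchmark, and Investor

A model $H=(Q,b)$ consists of a positive definite covariance matrix and a vector of excess returns. It belongs to a compact set $\mathcal H$. With interest rate $r$ and period $\delta$, the investor observes $T$ independent vectors of log returns with law
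$$N\big(\delta(b+r\mathbf 1-\tfrac12\operatorname{diag}Q),\ \delta Q\big).$$
She then holds proportions $\pi$ for one period. Her wealth $x$ is compared with the wealth $y$ of a benchmark who starts with the same capital, knows $H$, and has relative risk aversion $1-\eta$. She maximizes $\min_H\mathbb E_H[(x/y)^\gamma/\gamma]$. As in the duality theorem of LSV, $\gamma<0$ and $\eta<1$.

It helps to change units. Put
$$C_1=\frac{1-\gamma-\eta}{(1-\gamma)(1-\eta)},\qquad \lambda=1-\frac{\eta^2}{(1-\gamma-\eta)^2},\qquad \kappa=\tfrac12\delta|\gamma|(1-\gamma)C_1^2 .$$
Then $\lambda\le1$, and $\lambda>0$ exactly when $\gamma+2\eta<1$. Write $\pi=C_1a$ and define
$$S(H)=b'Q^{-1}b,\qquad u_H(a)=2b'a-a'Qa\le S(H).$$
For a random variable $U$, let $\operatorname{ce}(U)=-\kappa^{-1}\log\mathbb Ee^{-\kappa U}$. By Equation (22) of LSV, the objective of a rule $a$ in model $H$ equals $\gamma^{-1}e^{-\kappa J(a,H)}$, where
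$$J(a,H)=\operatorname{ce}\big(u_H(a)\big)-\lambda S(H).\tag{1}$$
We call $J$ the *score*. The problem is equivalent to
$$V_T=\sup_a\inf_{H\in\mathcal H}J(a,H).$$
The *approximate problem* of LSV (their §4.2) is the case $\kappa=0$, with $\operatorname{ce}=\mathbb E$. We treat both cases and allow randomized rules.

A score of $0$ is a tie with the benchmark. Cash scores $-\lambda S(H)$, so it guarantees $-\lambda$ when all Sharpe ratios are at most one. A rule *guarantees* a number if its score is at least that number in every model.

For a prior $\mu$, let $D_T(\mu)=\sup_a\operatorname{ce}(u_H(a)-\lambda S(H))$, where $H$ is now drawn from $\mu$. This is an increasing transformation of the dual function of LSV. By Jensen's inequality,
$$V_T\le D_T(\mu)\le\sup_a\mathbb E_\mu[u_H(a)-\lambda S(H)].\tag{2}$$
All our upper bounds on $V_T$ come from a prior, so our results on $V_T$ also apply to $\inf_\mu D_T(\mu)$. We will also use
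$$\operatorname{ce}(-\ell)\ge-\mathbb E[\ell e^{\kappa\ell}]\quad\text{for }\ell\ge0,\tag{3}$$
which follows from $\log y\le y-1$ and $e^y-1\le ye^y$.

Most of our sets have a simple form. Call $\mathcal H$ *$\Gamma$-regular*, for $\Gamma\ge1$, if

- the only unknown parameters are the covariances of the first asset with the others;
- $S(H)\le1$ on $\mathcal H$; and
- every $Q$ has its eigenvalues in $[1/\Gamma,4]$.

It is an *interval set* if the unknown covariances range independently over intervals centered at zero. It is a *polytope set* if they range over a polytope given by linear inequalities. For a regular set the mean log return is known, so we may regard the data as independent $N(0,Q)$ vectors.

### 2.2. Computation

All inputs are rational, and $\gamma,\eta,r$ are fixed. A *polynomial-time investor* is a randomized algorithm that receives $\mathcal H$, $\delta$, $T$, and access to the binary digits of the data. It returns a portfolio in time polynomial in $T$ and the input length. Sample sizes $T(n)$ are assumed computable in time polynomial in $n$.

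Our reductions give such an investor simulated normal data. The digits it can read can be sampled within total variation $2^{-s}$ in time polynomial in $s$ and its running time. We take this error to be less than half the relevant success probability and do not mention it again.

A *formula* is a conjunction of clauses of at most three literals in $\nu$ variables. The randomized exponential time hypothesis (ETH) says that, for some $\epsilon>0$, no randomized algorithm decides satisfiability in time $O(2^{\epsilon\nu})$. We use three published facts.

- **(F1)** For some $\epsilon_1\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\epsilon_1$ of the clauses (Arora et al. 1998).
- **(F2)** If the solution of every uniquely satisfiable formula can be found in randomized polynomial time, then $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani 1986).
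- **(F3)** If, for each $\Delta$, this can be done in randomized time $2^{o(\nu)}$ for formulas with at most $\Delta\nu$ clauses, then ETH fails (Calabro et al. 2008, with the sparsification lemma of Impagliazzo et al. 2001).

Randomized Gap-ETH (Dinur 2016, Manurangsi and Raghavendra 2017) is the following stronger hypothesis. For some $\Delta$ and $\epsilon_0>0$, no randomized algorithm running in time $O(2^{\epsilon_0\nu})$ distinguishes satisfiable formulas with at most $\Delta\nu$ clauses from those in which every assignment violates at least $\epsilon_0\nu$ clauses.

### 2.3. Two Tractable Cases

Suppose that $\lambda\le0$ and $\mathcal H$ is convex. The usual saddle point argument for worst-case portfolios then applies. Let $H^\circ=(Q^\circ,b^\circ)$ minimize the convex function $S$, and put $a^\circ=(Q^\circ)^{-1}b^\circ$. The derivative of $S$ at $H^\circ$ toward $H$ is $u_H(a^\circ)-S(H^\circ)$, and it is nonnegative. Hence $J(a^\circ,H)\ge(1-\lambda)S(H^\circ)$ for every $H$. No rule scores more than this at $H^\circ$.

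This proves the first part of the next result. The second part is a routine consequence of covariance concentration and is proved in Appendix A.

**Proposition 1.** *(i) If $\gamma+2\eta\ge1$ and $\mathcal H$ is compact and convex, then the constant rule $a^\circ$ and the point mass at $H^\circ$ are optimal for every $T$.*

*(ii) Let $\mathcal H$ be $\Gamma$-regular, and let $\hat Q$ be the sample second-moment matrix. Take $a=\hat Q^{-1}b$ if $\hat Q\succeq I/(2\Gamma)$, and $a=0$ otherwise. For every $\zeta>0$ there is a constant $C(\zeta)$ such that, if*
$$T\ge C(\zeta)(n+\kappa\Gamma^2+\log\Gamma),$$
*then $J(a,H)\ge(1-\lambda)S(H)-\zeta$ on $\mathcal H$. In particular, this rule guarantees both $-\zeta$ and $V_T-\zeta$.*

From now on, $\lambda>0$ and $\zeta\in(0,\lambda/3)$ is a fixed rational tolerance.

## 3. The Dual Problem

### 3.1. Uncertainty Set I: Mixtures of Scenarios

Let $\mathcal H$ be the convex hull of listed models. When $T=0$, the score $u_H(a)-\lambda S(H)$ of a fixed portfolio is concave in $H$. Only the listed models matter, and the problem is a convex quadratically constrained program (compare Hauser et al. 2013, Corollary 4.1). Data change this because they can reveal a slice of $\mathcal H$, and a slice can have exponentially many vertices.

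Fix $T\ge1$ and $\delta$. Take a graph with $N$ vertices and maximum cut size $k^*$. Computing $k^*$ is NP-hard (Garey et al. 1976). Let $d_1,\dots,d_N$ be the columns of a signed edge-vertex incidence matrix. Then $|d_i|\le\sqrt N$, and the maximum of $|\sum_ix_id_i|^2$ over $[-1,1]^N$ is $4k^*$, attained at a sign vector $x^*$. Put
$$\beta=N^{-5},\qquad \varrho^2=\tfrac14+k^*/N^4 .$$

All assets are independent. The *payoff assets*, one more in number than the edges, have variance one. The *signal assets* have zero excess return and form $2N$ groups of size $N^{14}$, indexed by $(\sigma,i)\in\{\pm1\}\times\{1,\dots,N\}$.

There are $4N$ scenarios $(\sigma,i,s)$, with $s=\pm1$. In scenario $(\sigma,i,s)$, the payoff assets have excess returns $\beta(\sigma/2,\ sd_i/(2N))$. For a mixture, let $w_{\sigma i}$ be the total weight of $(\sigma,i,1)$ and $(\sigma,i,-1)$. The assets of group $(\sigma,i)$ have variance $2+w_{\sigma i}-w_{\sigma1}$. This is affine in the weights, so it defines the scenarios and their mixtures consistently.

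*Upper bound.* For each $\sigma$, put weight $1/N$ on each scenario $(\sigma,i,\sigma x_i^*)$. The two resulting models have the same $Q$, opposite excess returns $\pm b$, and $S=\beta^2\varrho^2$. Let $p_\pm$ be their data densities. Under the uniform prior on the pair, maximizing pointwise in $a$ gives
$$\mathbb E u\le S\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\frac S2\int|p_+-p_-|\le S\sqrt{T\delta S}.$$
The last step is Pinsker's inequality. By (2), $V_T\le-\lambda\beta^2\varrho^2+O(\beta^3)$.

*Lower bound.* For an arbitrary mixture, define
$$\theta_\sigma=\sum_i\big(w_{\sigma i}-\min_jw_{\sigma j}\big),\qquad\theta=\theta_++\theta_-,\qquad\bar b=\tfrac12(\theta_+-\theta_-).$$
Write the payoff excess returns as $\beta(b_0,b_1)$, with $b_0$ scalar. A total weight $1-\theta$ is spread evenly over $i$, so
$$|b_0-\bar b|\le\frac{1-\theta}2,\qquad |b_1|\le(1-\theta)\frac{\sqrt{k^*}}{N^2}+\frac\theta2 .$$
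By the triangle inequality, $|(b_0-\bar b,b_1)|\le(1-\theta)\varrho+\theta/2\le\varrho$. Holding $\beta\lambda\bar b$ in the first payoff asset, and no other risky asset, therefore gives
$$u-\lambda S\ \ge\ -\lambda\beta^2\big((b_0-\bar b)^2+|b_1|^2\big)\ \ge\ -\lambda\beta^2\varrho^2 .$$

It remains to estimate $\bar b$. It is a function of the $2N$ signal variances, with Lipschitz constant $2N$ in the maximum norm. In a single observation, the sample variance across a group, divided by $\delta$, estimates that group's variance with mean squared error $O(N^{-14})$. The expected maximum error is thus $O(N^{-13/2})$.

Substituting these estimates and clipping to $[-\frac12,\frac12]$ gives $\hat b$ with $\mathbb E|\hat b-\bar b|=O(\beta)$. Using $\hat b$ in place of $\bar b$ lowers $u$ by at most $2\beta^2|\hat b-\bar b|$. By (3) and the upper bound,
$$V_T=-\lambda N^{-10}\big(\tfrac14+k^*N^{-4}\big)+O(N^{-15}).$$
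Because $n\ge N^{15}$, knowing $V_T$ within $1/n$ determines $k^*$ for large $N$. We have proved the following.

**Proposition 2.** *Suppose that $\gamma+2\eta<1$, and fix $\delta>0$ and $T\ge1$. For both the exact and the approximate problem, it is NP-hard to compute $V_T$ within $1/n$ when $\mathcal H$ is the convex hull of at most $n$ listed models. This remains true for independent assets with variances in $[1,3]$.*

### 3.2. Uncertainty Set II: Intervals for Covariances

**3.2.1. A Hedging Market.** Let $L\subseteq\mathbb R^N$ be a rational subspace, let $\Pi$ be the orthogonal projection onto $L^\perp$, and put $W=I-\Pi/2$. Let $0<\tau\le N/2$, with $\sqrt\tau$ rational. Let $\mathcal C$ be a polytope inside the ball of radius $\sqrt N$. The market has $n=N+1$ assets, and its models are indexed by $c\in\mathcal C$:
$$Q(c)=\begin{pmatrix}N+\tau&c'\\ c&W^{-1}\end{pmatrix},\qquad b=\begin{pmatrix}\sqrt\tau\\0\end{pmatrix}.\tag{4}$$
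Only the first asset earns a premium, and the others serve to hedge it. Taking a Schur complement gives
$$S(c)=\frac\tau{\tau+f(c)},\qquad f(c)=N-|c|^2+\tfrac12\operatorname{dist}(c,L)^2\ge0.\tag{5}$$

A portfolio with first coordinate zero has $u\le0$. Any other portfolio is $a=p(1,-Wv)$ for a unique *hedge* $v$, and
$$u_c(a)=2\sqrt\tau\,p-q_vp^2\le\frac\tau{q_v},\qquad q_v=\tau+f(c)+(v-c)'W(v-c).\tag{6}$$

For $a=(a_0,a_1)$, we have
$$\tau a_0^2+|a_1+a_0Wc|^2\le a'Q(c)a\le 3Na_0^2+4|a_1|^2 .$$
Since $|Wc|^2\le N$, dividing the first asset by $\lceil\sqrt N\rceil$ puts all eigenvalues in $[\tau/(6N),4]$. This rescaling changes no score. The rescaled market is thus $(6N/\tau)$-regular, and we continue to compute in the units of (4).

When $\mathcal C=[-1,1]^N$, this is an interval set, and its optimal portfolio without data is explicit. Indeed, $S(c)=S(-c)$, and the average of $u_c(a)$ and $u_{-c}(a)$ is at most $\tau/(N+\tau)$. Holding $\sqrt\tau/(N+\tau)$ in the first asset attains this bound for every $c$.

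**3.2.2. Simulated Data.** Suppose that $x\in\mathcal C$ has $f(x)=0$. A reduction that does not know $x$ cannot sample from its data law $P_x$. It can sample from the law $P_*$ of $T$ independent $N(0,\operatorname{diag}(2N,W^{-1}))$ vectors.

Write one observation as $(Y,Z)$. The law of $Z$ is the same under both measures. Under $P_x$, the conditional law of $Y$ is $N(x'WZ,\tau)$. The likelihood ratio of one observation is therefore at most $(2N/\tau)^{1/2}e^{Y^2/(4N)}$. Moreover, $\mathbb E_xe^{Y^2/(4N)}\le2$, because $Y$ has variance at most $3N/2$. Hence
$$\mathbb E_*\big[(dP_x/dP_*)^2\big]=\mathbb E_x[dP_x/dP_*]\le(8N/\tau)^{T/2}.$$
We combine this with the Cauchy–Schwarz inequality, as in Brown and Low (1996). Together with (6) and $\operatorname{ce}(u)\le\mathbb Eu$, it gives the following.

**Lemma 1.** *Let $x\in\mathcal C$ have $f(x)=0$. For any rule, let $A_x$ be the event $u_x(a)\ge\zeta/2$. On $A_x$, the hedge satisfies $|v-x|^2\le4\tau/\zeta$. Also,*
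$$\mathbb E_xu_x(a)\le\zeta/2+P_x(A_x),\qquad P_x(A_x)^2\le(8N/\tau)^{T/2}P_*(A_x).$$
*In particular, a rule that guarantees $-\lambda+\zeta$ satisfies*
$$P_*(A_x)\ge\tfrac14\zeta^2(8N/\tau)^{-T/2}.\tag{7}$$

**3.2.3. Encoding Constraints.** For $c\in[-1,1]^N$, let $x=\operatorname{sign}c$, with $\operatorname{sign}0=1$. Since $1-|c_i|\le1-c_i^2$,
$$|x-c|^2\le\|x-c\|_1\le N-|c|^2\le f(c),\qquad\operatorname{dist}(x,L)^2\le4f(c).\tag{8}$$
A model with a large Sharpe ratio is thus near a sign vector that is near $L$. The next lemma, proved in Appendix B, lets us prescribe these vectors.

**Lemma 2.** *Take $M$ constraints, each involving at most three $\pm1$ variables. In polynomial time one can construct a rational subspace $L\subseteq\mathbb R^{9M}$, with one block of nine coordinates per constraint, and a map from assignments $z$ to sign vectors $x(z)$, with the following properties.*

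*(i) If $z$ satisfies every constraint, then $x(z)\in L$.*

*(ii) From any sign vector $x$, one can compute in polynomial time an assignment $z$ and a sign $\sigma$. For all but at most $100\operatorname{dist}(x,L)^2$ constraints, $z$ satisfies the constraint and the corresponding blocks of $x$ and $\sigma x(z)$ agree.*

**3.2.4. The Gap.** Apply Lemma 2 to a formula from (F1) with $M$ clauses, and append $9M$ free coordinates. Thus $N=18M$, the subspace is $L\oplus\mathbb R^{9M}$, and $\mathcal C=[-1,1]^N$. Put $\epsilon=\zeta\epsilon_1/7200$. For large $N$, choose a perfect square $\tau\in[\epsilon N/4,\epsilon N]$.

Suppose first that every assignment violates at least $\epsilon_1M$ clauses. By (8) and Lemma 2, $f\ge\epsilon_1M/400$ on $\mathcal C$. Then $S\le\zeta$ everywhere, and cash shows that $V_T\ge-\zeta$.

Suppose instead that $z$ satisfies the formula. Use the uniform prior on the models $x=(x(z),\xi)$, with $\xi\in\{\pm1\}^{N/2}$. Each has $f(x)=0$. On $A_x$, the signs of the last $N/2$ coordinates of the hedge differ from $\xi$ in at most $4\tau/\zeta\le N/8$ places. For any fixed portfolio, Hoeffding's inequality bounds the fraction of such $\xi$ by $e^{-N/16}$. The average of $P_*(A_x)$ is therefore at most $e^{-N/16}$.

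If $T\le N/(16\log(32/\epsilon))$, Lemma 1 and Jensen's inequality bound the average of $P_x(A_x)$ by $e^{-N/64}$. By (2), $V_T\le-\lambda+\zeta$ for large $N$.

Finally, in the satisfiable case, let $\mu$ be any prior with $D_T(\mu)\le V_T+\lambda-3\zeta$. Considering cash and using (3),
$$-2\zeta\ge D_T(\mu)\ge-\zeta-e^\kappa\mu(S>\zeta).$$
A draw from $\mu$ thus has $S>\zeta$ with probability at least $\zeta e^{-\kappa}$. This is easy to check and is impossible in the first case. In summary:

**Proposition 3.** *Suppose that $\gamma+2\eta<1$, and fix $\delta>0$ and $\zeta\in(0,\lambda/3)$. There are constants $\Gamma$ and $\alpha>0$ for which the following hold on $\Gamma$-regular interval sets, for every $T(n)\le\alpha n$ and for both the exact and the approximate problem.*

*(i) It is NP-hard to distinguish $V_T\ge-\zeta$ from $V_T\le-\lambda+\zeta$.*

*(ii) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples, for every such set, from a prior $\mu$ with $D_T(\mu)\le V_T+\lambda-3\zeta$.*

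The gap in (i) covers almost the whole range between holding cash and tying the benchmark. By Proposition 1(ii), the range of $T$ is optimal up to a constant factor.

## 4. Optimal and Efficient Learning

We now construct markets in which the optimal investor learns quickly and an efficient one cannot. If few hedges are worth using, a small sample suffices to choose among them. Finding those hedges may still be hard.

### 4.1. Learning from a List

Call a finite set $\mathcal L$ of vectors of norm at most $\sqrt N$ a *list* if every $c\in\mathcal C$ with $S(c)>\zeta/2$ has some $v^\circ\in\mathcal L$ with
$$|v^\circ-c|^2\le\zeta\tau/8.\tag{9}$$
For such $c$, we have $\tau+f(c)<2\tau/\zeta$ and $\tau/q_{v^\circ}\ge S(c)/(1+\zeta/8)$.

Given a list, consider the following rule. From the first $T_1$ observations, select $\hat v\in\mathcal L$ to minimize $\sum_t(Y_t-v'WZ_t)^2$. Let $R$ be the corresponding sum for $\hat v$ over $k\ge5$ further observations. Use the hedge $\hat v$ with
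$$p=\min\big\{(k-4)\sqrt\tau/R,\ 1/\sqrt\tau\big\}.$$
The factor $k-4$ is the familiar correction for estimated variance (compare Kan and Zhou 2007).

We first bound the selection error. Let $U,U^\circ$ be the residuals of $v,v^\circ$ in one observation. Suppose that their variances satisfy $q=q_v\ge q^\circ=q_{v^\circ}$, and let $s$ be their covariance. With $t=(q-q^\circ)/(4qq^\circ)$, the normal moment formula gives
$$\mathbb Ee^{t((U^\circ)^2-U^2)}=\big[(1+2tq)(1-2tq^\circ)+4t^2s^2\big]^{-1/2}\le\frac{2\sqrt{qq^\circ}}{q+q^\circ}.$$
By Markov's inequality,
$$P(\hat v=v)\le\left(\frac{2\sqrt{qq^\circ}}{q+q^\circ}\right)^{T_1}.\tag{10}$$

Next condition on $\hat v$, and write $q=q_{\hat v}\in[\tau,5N]$. Then $R/q$ is $\chi^2_k$ and $u=\tau/q-q(p-\sqrt\tau/q)^2$. Truncation only moves $p$ toward $\sqrt\tau/q$. The first two inverse moments of $\chi_k^2$ are $1/(k-2)$ and $1/((k-2)(k-4))$, so
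$$0\le\frac\tau q-u,\qquad\mathbb E\Big[\frac\tau q-u\ \Big|\ \hat v\Big]\le\frac\tau q\cdot\frac2{k-2},\qquad-\frac{5N}\tau\le u\le1.\tag{11}$$

### 4.2. A Constant Sample Versus a Linear Sample

Take a formula with exactly one solution $z$. We give two markets. In each, $z$ corresponds to a model $x$ with $f(x)=0$, and $\{x,-x\}$ is a list.

**4.2.1. Intervals.** Use Lemma 2, with $N=9M$, $\mathcal C=[-1,1]^N$, and $\sqrt\tau=\zeta^2/40$. Put $x=x(z)$.

If $S(c)>\zeta/2$, then $400f(c)<1$. By (8) and Lemma 2, $\operatorname{sign}c=\pm x$. Also,
$$|\operatorname{sign}c-c|^2\le\|\operatorname{sign}c-c\|_1^2\le f(c)^2\le4\tau^2/\zeta^2\le\zeta\tau/8.$$
Thus $\{x,-x\}$ is a list. Since $4\tau/\zeta<1$, rounding the hedge on the event $A_x$ recovers $x$, and hence $z$.

**4.2.2. Polytopes.** A product of polygons stores about $\log_2\nu$ variables in each pair of assets. Knauer et al. (2015) use this device for norm maximization, whose hardness over boxes goes back at least to Bodlaender et al. (1990).

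Put $\ell=\lceil\log_2\nu\rceil$ and $m=2^\ell$. Split the variables into $N/2=\lceil\nu/\ell\rceil$ groups of size $\ell$, padding with variables fixed by unit clauses. Identify the assignments of a group with the rational points
$$p_j=(1+\mathrm i)\frac{m+\mathrm ij}{m-\mathrm ij}\in\mathbb C=\mathbb R^2,\qquad 0\le j<m.$$
They satisfy $|p_j|^2=2$. For $j\ne l$, we have $|p_j-p_l|\ge\sqrt2/m$, and so $2-p_j'p_l\ge m^{-2}$.

Let $\mathcal C$ consist of the vectors $c=(c_1,\dots,c_{N/2})$, with each $c_i\in\operatorname{conv}\{p_j\}$, that satisfy the following inequalities. For each clause, let $I$ be the set of at most three groups it involves. For each choice of vertices $(y_i)_{i\in I}$ that violates the clause, require
$$\sum_{i\in I}(2-y_i'c_i)\ge m^{-2}.\tag{12}$$
There are polynomially many inequalities. Take $L=\mathbb R^N$ and $\sqrt\tau=\zeta^2/(40m^2)$. The vector $x$ of vertices representing $z$ belongs to $\mathcal C$ and has $f(x)=0$.

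For $c\in\mathcal C$, write $c_i=\sum_jw_jp_j$ as a convex combination, and let $y_i$ be a vertex of largest weight. Then
$$2-|c_i|^2=\sum_{j,l}w_jw_l(2-p_j'p_l)\ge m^{-2}(1-\max_jw_j),\qquad|c_i-y_i|\le3(1-\max_jw_j).$$
Hence $\sum_i|c_i-y_i|\le3m^2f(c)$.

If $S(c)>\zeta/2$, then $f(c)<\zeta^3/(800m^4)$. For these $y_i$, the sum in (12) is at most $3\sqrt2m^2f(c)<m^{-2}$. Thus $y$ violates no clause, so $y=x$. Moreover, $|c-x|^2\le9m^4f(c)^2\le\zeta\tau/8$. Again $\{x,-x\}$ is a list. On $A_x$, rounding each pair of coordinates of the hedge to the nearest vertex recovers $z$.

**4.2.3. The Optimal Investor.** Let $T_0$ be the least integer such that
$$T_0\ge6\quad\text{and}\quad\frac2{T_0-3}\le1-\lambda+\frac\zeta2.\tag{13}$$
In the two markets, $N/\tau$ is $O(n)$ and $O(n^5\log^4n)$, respectively. Assume that $\kappa=0$, or that $\delta=n^{-3}$ in the first market and $\delta=n^{-12}$ in the second. Then $\kappa(N/\tau)^2\to0$.

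Use the rule of §4.1 with $\mathcal L=\{x,-x\}$, $T_1=1$, and $k=T_0-1$. By (11) and Hoeffding's lemma, $\operatorname{ce}(u)\ge\mathbb Eu-o(1)$, uniformly in $c$.

If $S(c)\le\zeta/2$, then (11) gives $\mathbb Eu\ge0$, and the score is at least $-\zeta/2-o(1)$.

Otherwise, the point $v^\circ=\pm x$ in (9) has $q_{v^\circ}\le1$, whereas $q_{-v^\circ}\ge(2\sqrt N-1)^2/2$. By (10), the wrong hedge is selected with probability $O(N^{-1/2})$. Then (11) and (13) give
$$\mathbb Eu\ge\Big(S(c)-\frac\zeta8\Big)\Big(1-\frac2{T_0-3}\Big)-o(1)\ge\lambda S(c)-\frac{5\zeta}8-o(1).$$
Thus $V_{T_0}\ge-\zeta$ for large $n$.

**4.2.4. The Efficient Investor.** Suppose that a polynomial-time investor guarantees $-\lambda+\zeta$ in these markets with $T$ observations. Run it on data drawn from $P_*$, round its hedge, and test the resulting assignment. By (7), one trial finds $z$ with probability $n^{-O(T)}$. Repetition therefore solves the formula in time $n^{O(T)}\operatorname{poly}(\nu)$.

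If $T$ is bounded, this time is polynomial, and (F2) applies. For formulas with $O(\nu)$ clauses, the interval market has $n=O(\nu)$, so $T=o(n/\log n)$ gives time $2^{o(\nu)}$. The polytope market has $n=O(\nu/\log\nu)$, so $T=o(n)$ does the same. In both cases (F3) applies. This proves our main result.

**Proposition 4.** *Suppose that $\gamma+2\eta<1$, fix $\zeta\in(0,\lambda/3)$, and define the constant $T_0$ by (13). Consider two classes of uncertainty sets:*

- *$(10^4n/\zeta^4)$-regular interval sets with $V_{T_0}\ge-\zeta$, under the approximate objective or the exact objective with $\delta=n^{-3}$;*
- *$n^6$-regular polytope sets with $V_{T_0}\ge-\zeta$, under the approximate objective or the exact objective with $\delta=n^{-12}$.*

*Suppose that a polynomial-time investor with $T(n)\ge T_0$ observations guarantees $-\lambda+\zeta$ on every set in one of these classes, for all large $n$.*

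*(i) For either class, $T(n)=O(1)$ implies $\mathrm{NP}=\mathrm{RP}$.*

*(ii) For the interval class, $T(n)=o(n/\log n)$ contradicts ETH.*

*(iii) For the polytope class, $T(n)=o(n)$ contradicts ETH.*

By Proposition 1(ii), the plug-in rule guarantees $-\zeta$ on both classes with $O(n)$ observations. Part (iii) is therefore tight, and part (ii) is tight up to a logarithm. The plug-in rule never looks at the inequalities defining the polytope. Those inequalities reduce the optimal investor's sample size to a constant, but they do not change the order of the sample size that an efficient investor needs on the class.

### 4.3. Fixed Period and Bounded Condition Number

The markets of §4.2 reward high leverage, and the short period keeps the exact objective from being dominated by rare errors. With bounded leverage, the period can be arbitrary. However, approximate solutions of the formula then give attractive models too, and uniqueness of the exact solution no longer yields a short list. Appendix C controls all approximate solutions at once and proves the following.

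**Proposition 5.** *Assume Gap-ETH and $\gamma+2\eta<1$. Fix $\delta>0$, $\zeta\in(0,\lambda/3)$, and an integer $K\ge1$, and take either objective. There is a constant $\Gamma$ such that no polynomial-time investor has the following property: for all large $n$, all $T$, and every $\Gamma$-regular interval set with $V_T\ge-\zeta$, it guarantees $-\lambda+\zeta$ when given $KT$ observations.*

## 5. Example

The numerical study in LSV uses $\gamma=-5$, $\eta=-3$, and at least 24 observations. These exponents give $C_1=3/8$ and $\lambda=8/9$. A score $J$ corresponds to a certainty-equivalent growth rate of $27J/64$ per year relative to the benchmark. If annual Sharpe ratios are at most one, cash trails the benchmark by at most 37.5% per year, continuously compounded.

By (13), $T_0\le21$ for every $\zeta$. Take $\zeta=0.01$ and the approximate objective, which is the one LSV optimize numerically. In our interval markets with large $n$, the optimal investor with 24 observations trails no benchmark by more than 0.43% per year. Unless $\mathrm{NP}=\mathrm{RP}$, every polynomial-time investor with 24 observations trails some benchmark by more than 37% per year in infinitely many of these markets. The conclusion is unchanged if she receives any larger fixed number of observations.

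## 6. Conclusion

Under the stated complexity assumptions, the Bayesian characterization of LSV cannot be turned into an efficient method for general polyhedral uncertainty sets, even after their first-order approximation. This holds for all exponents with $\gamma+2\eta<1$, and for the other exponents data have no value on convex sets. The obstacle affects the prior, the optimal value, and every other way of producing a portfolio. On the polytope class of Proposition 4, efficiency raises the required sample size from a constant to order $n$.

These are worst-case results, and they use uncertainty in $Q$. They do not address a known covariance matrix, an ellipsoid, or an explicitly listed finite set of models. We also leave open whether the logarithm in Proposition 4(ii) can be removed, and whether a constant-versus-linear separation is possible for a fixed period and bounded condition number.

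## Appendix A. Proof of Proposition 1(ii)

The singular values of a $T\times n$ standard normal matrix, with $T\ge n$, lie within $\sqrt n+t$ of $\sqrt T$, except with probability at most $2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13).

Choose $\omega\in(0,1/4)$ with $((1-\omega)^{-2}-1)^2\le\zeta/2$. If $T\ge4n/\omega^2$, the eigenvalues of $Q^{-1/2}\hat QQ^{-1/2}$ lie in $[(1-\omega)^2,(1+\omega)^2]$, except with probability at most $2e^{-\omega^2T/8}$. On this event $a=\hat Q^{-1}b$, and
$$S-u=|Q^{1/2}a-Q^{-1/2}b|^2\le\zeta/2.$$
In all cases $|b|\le2$ and $|a|\le4\Gamma$, so $S-u\le81\Gamma^2$. By (3),
$$\operatorname{ce}(u)\ge S-\zeta/2-162\,\Gamma^2\exp(81\kappa\Gamma^2-\omega^2T/8).$$
This is at least $S-\zeta$ for the stated $T$. Finally, $V_T\le(1-\lambda)\min_HS(H)$. The same bounds hold, with a smaller $\omega$, when the data are rounded to polynomially many digits. ∎

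## Appendix B. Proof of Lemma 2

Let constraint $j$ involve the variables $i(j,1),i(j,2),i(j,3)$, with repetitions allowed. Its block has a coordinate $(j,0)$ and eight coordinates $(j,\alpha)$, with $\alpha\in\{\pm1\}^3$. Put $x(z)_{j0}=1$. Put $x(z)_{j\alpha}=1$ if $z$ gives these variables the values $\alpha$, and $x(z)_{j\alpha}=-1$ otherwise.

Let $L$ consist of the vectors $y$ for which there are real numbers $t$ and $m_i$ with the following properties. For every $j$, $y_{j0}=t$, and the numbers $p_{j\alpha}=(y_{j\alpha}+t)/2$ satisfy
$$\sum_\alpha p_{j\alpha}=t,\qquad\sum_\alpha\alpha_lp_{j\alpha}=m_{i(j,l)}\quad(l=1,2,3),\qquad p_{j\alpha}=0\ \text{ if }\alpha\text{ violates }j.$$
Taking $t=1$ and $m=z$ proves (i).

For (ii), let $y$ be the projection of $x$ onto $L$. Put $\sigma=\operatorname{sign}t$ and $z=\operatorname{sign}(\sigma m)$, with $m_i=0$ for unused variables. After multiplying by $\sigma$, we may assume $t\ge0$. In all but at most $100\operatorname{dist}(x,L)^2$ blocks, every coordinate of $x-y$ has absolute value below $0.1$.

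In such a block, $x_{j0}=1$ and $|t-1|<0.1$. Each number $(x_{j\alpha}+1)/2\in\{0,1\}$ differs from $p_{j\alpha}$ by less than $0.1$. The sum of these eight numbers is thus within $0.9$ of one, so exactly one $\alpha$ has $x_{j\alpha}=1$. For this $\alpha$ we have $p_{j\alpha}>0.9$, so it satisfies the constraint. Also $|m_{i(j,l)}-\alpha_l|<0.8$, so $z$ takes the values $\alpha$. ∎

## Appendix C. Proof of Proposition 5

Take a formula with $\nu$ variables and at most $\Delta\nu$ clauses, as in Gap-ETH. Fix a small rational $\rho>0$, and let $\nu$ be large. Put
$$d=\lfloor\rho\nu\rfloor,\qquad\theta=\rho\log(1/\rho).$$
Constants in $O(\cdot)$ depend only on $\Delta$ and $\zeta$. We repeatedly use the fact that a set of size $O(\rho^{-2}\nu)$ has $2^{O(\theta\nu)}$ subsets of size $O(d)$.

Assuming that the stated investor exists, we show how to find an assignment violating at most $2\sqrt\rho\,\nu$ clauses whenever the formula is satisfiable.

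**Step 1: Make approximate solutions comparable in number to exact ones.** Let $B_j$ be the largest number of solutions obtainable by deleting at most $jd$ clauses. Since $1\le B_j\le2^\nu$, some $j<\rho^{-1/2}$ has $B_{j+1}\le2^{\sqrt\rho\,\nu}B_j$.

Delete a uniformly random set of at most $\sqrt\rho\,\nu$ clauses. With probability at least $2^{-O(\sqrt\rho\log(1/\rho)\nu)}$, it is a set attaining $B_j$. Assume that it is. Let $\mathcal S$ be the set of solutions of the remaining clauses, and let $\mathcal S'$ be the set of assignments violating at most $d$ of them. For small $\rho$,
$$|\mathcal S'|\le2^{O(\theta\nu)}B_{j+1}\le2^{2\sqrt\rho\,\nu}|\mathcal S|.$$

**Step 2: Isolate a cluster.** We adapt the sparse parity constraints of Calabro et al. (2008). Choose a uniformly random integer $g\in[4\sqrt\rho\,\nu,2\nu]$. With probability at least $1/(2\nu)$, it equals $\lceil\log_2|\mathcal S|+4\sqrt\rho\,\nu\rceil$. Assume that it does.

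Let $k_0$ be the least odd integer at least $\rho^{-2}$. Add $g$ independent constraints, each equating the product of $k_0$ independently and uniformly chosen variables to a uniform sign.

A given $z\in\mathcal S$ satisfies all of them with probability $2^{-g}$, independently of the chosen variables. Condition on this event. An assignment that differs from $z$ in a fraction $\rho'\ge\rho$ of the variables satisfies each parity independently, with probability
$$\tfrac12\big(1+(1-2\rho')^{k_0}\big)\le\tfrac12(1+\rho).$$
It violates at most $d$ parities with probability at most
$$\binom gd\Big(\frac{1+\rho}2\Big)^{g-d}\le2^{-g+O(\theta\nu)}.$$
The sum of these bounds over $\mathcal S'$ is at most $1/2$.

Let $E_z$ be the event that $z$ satisfies all parities, and that every member of $\mathcal S'$ violating at most $d$ parities is within Hamming distance $\rho\nu$ of $z$. We have shown that $P(E_z)\ge2^{-g-1}$. At most $2^{O(\theta\nu)}$ of these events hold at once, because their indices then lie in one such Hamming ball. Hence
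$$P\Big(\bigcup_{z\in\mathcal S}E_z\Big)\ge|\mathcal S|\,2^{-g-1-O(\theta\nu)}\ge2^{-5\sqrt\rho\,\nu}.$$
Assume that one of them holds.

Replace each parity by a chain of three-variable parities, using new variables for partial products. The resulting system $\Phi$ is satisfiable and has $M$ constraints, with $d\le M=O(\rho^{-2}\nu)$.

An assignment violating at most $d$ constraints of $\Phi$ violates at most $d$ remaining clauses and at most $d$ parities. Its original variables therefore lie in the Hamming ball above. They and the set of violated constraints determine the new variables. There are thus at most $2^{O(\theta\nu)}$ such assignments. Each violates at most $2\sqrt\rho\,\nu$ clauses of the original formula.

**Step 3: Construct a list.** Apply Lemma 2 to $\Phi$, with $N=9M$ and $\mathcal C=[-1,1]^N$. Let $\tau$ be the largest perfect square not exceeding $\zeta d/1600$. Then $N/\tau=O(\rho^{-3})$, so the market is $\Gamma$-regular with $\Gamma$ independent of $\nu$.

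Suppose that $S(c)>\zeta/2$, and let $x=\operatorname{sign}c$. Then $400f(c)\le d$. By (8) and Lemma 2, $x$ agrees outside at most $d$ blocks with $\pm x(z)$, for some $z$ violating at most $d$ constraints. There are $2^{O(\theta\nu)}$ possibilities for $x$.

Put $h=\zeta^2/16$ and
$$v_i^\circ=x_i(1-hj_i),\qquad j_i=\lfloor(1-|c_i|)/h\rfloor.$$
Then $v^\circ\in[-1,1]^N$, and (8) gives $|v^\circ-c|^2\le hf(c)\le\zeta\tau/8$. The nonnegative integers $j_i$ sum to at most $f(c)/h=O(d)$, so they can be chosen in $2^{O(\theta\nu)}$ ways. The vectors $v^\circ$ therefore form a list of size $2^{O(\theta\nu)}$.

**Step 4: Bound the optimal score.** Use the rule of §4.1 with $T_1=k=\lceil C\theta\nu\rceil$ and $T=2k$. If $C=C(\Delta,\zeta)$ is large, (10) and a union bound show that $q_{\hat v}\le(1+\zeta/8)q_{v^\circ}$ with probability $1-o(1)$ whenever $S(c)>\zeta/2$.

It follows that $\tau/q_{\hat v}\ge S(c)-\zeta/2$ with probability $1-o(1)$, uniformly in $c$. This inequality is automatic when $S(c)\le\zeta/2$. By (11) and Markov's inequality, $u\ge S(c)-3\zeta/4$ with probability $1-o(1)$.

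The lower bound on $u$ in (11) is bounded independently of $\nu$. Hence (3) gives $\operatorname{ce}(u)\ge S(c)-\zeta$ for large $\nu$, and so $V_T\ge-\zeta$.

**Step 5: Run the investor.** Let $x=x(z)$ for a solution $z$ of $\Phi$. Give the investor $KT$ observations from $P_*$. By Lemma 1, with probability at least $2^{-O(K\theta\log(1/\rho)\nu)}$ its hedge satisfies $|v-x|^2\le4\tau/\zeta$.

In that case, $\operatorname{sign}v$ differs from $x$ in at most $4\tau/\zeta$ places, so
$$100\operatorname{dist}(\operatorname{sign}v,L)^2\le1600\tau/\zeta\le d.$$
Lemma 2 then produces an assignment violating at most $d$ constraints of $\Phi$.

One trial consists of Steps 1, 2, and 5, together with the construction of the market. It takes polynomial time, and its outcome can be checked. It succeeds with probability at least
$$2^{-O(\sqrt\rho\log(1/\rho)+K\rho\log^2(1/\rho))\,\nu}.$$
Choose $\rho$ so small that this exceeds $2^{-\epsilon_0\nu/2}$ and $2\sqrt\rho<\epsilon_0$. Repeating the trial then contradicts Gap-ETH. ∎
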